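# On the shape of confidence regions based on empirical phi-divergence test statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empirical phi-divergence test statistic evaluates one divergence at probability vectors that were fitted with another. The usual proof that empirical likelihood regions for a mean are convex is then unavailable, and it is natural to ask whether the resulting confidence "intervals" are intervals. This paper answers the question for finite samples. For a mean, the regions are always contractible. We give a necessary and sufficient condition on phi for them to be star-shaped for all samples, and we show that only the likelihood ratio makes them always convex. Among the power divergences, the condition holds only for the likelihood ratio and Pearson statistics. For an index $-1\le\lambda<0$, star-shapedness is guaranteed if and only if the critical value is at most $2/|\lambda|$. With one additional estimating function, the statistic comparing the two fitted probability vectors can give a disconnected set, for every phi and every confidence level. With more estimating functions, the number of components can be exponential in the sample size. The characterizations also cover exponentially tilted empirical likelihood, whose regions for a mean turn out to be star-shaped but not always convex.

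## 1 Introduction

A well-known attraction of the empirical likelihood (EL) of Owen (1988, 1990) is that its confidence regions for a mean are shaped by the data and are nevertheless convex; see also Hall and La Scala (1990). The same is true when the likelihood is replaced by another divergence, as in Baggerly (1998), because the region is a linear image of a convex set of probability vectors. Balakrishnan, Martín and Pardo (2015) took a different route: they kept the EL probabilities and changed only the divergence at which these are evaluated. They compared the resulting confidence intervals by coverage and width. The purpose of this paper is to determine the shape of these confidence sets.

Let $x_1,\dots,x_n$ be a sample, let $\theta\in\mathbb R^p$, and let $g(x,\theta)$ be a vector of $r\ge p$ estimating functions, as in Qin and Lawless (1994). The EL weights $w_i(\theta)=np_i(\theta)>0$ maximize $\sum_i\log w_i$ subject to
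$$\sum_i w_i=n,\qquad \sum_i w_i\,g(x_i,\theta)=0 .$$
We write $\hat\theta$ for the maximum EL estimator and $\hat w_i=w_i(\hat\theta)$.

Let $\Phi$ be the class of convex $C^2$ functions on $(0,\infty)$ with $\phi(1)=\phi'(1)=0$, normalized by $\phi''(1)=1$. For $\phi\in\Phi$, put $f(w)=w\phi(1/w)$, which again belongs to $\Phi$. The two families of Balakrishnan et al. (2015) are
$$T_n^\phi(\theta)=2\sum_{i=1}^n\big[f(w_i(\theta))-f(\hat w_i)\big],\qquad S_n^\phi(\theta)=2\sum_{i=1}^n\hat w_i\,f\Big(\frac{w_i(\theta)}{\hat w_i}\Big).\tag{1}$$
Given a critical value $c>0$, the confidence set consists of those $\theta$ for which the weights exist and the statistic is at most $c$.

The power divergences $\phi_\lambda$ of Cressie and Read (1984) correspond to
$$f_\lambda(w)=\frac{w^{-\lambda}-1+\lambda(w-1)}{\lambda(\lambda+1)},\qquad f_\lambda''(w)=w^{-\lambda-2},$$
with limits taken at $\lambda=0,-1$. We then write $T_n^\lambda$ and $S_n^\lambda$. The values $\lambda=-1,-\frac12,0,\frac23,1$ give the modified likelihood ratio, Freeman–Tukey, likelihood ratio, Cressie–Read and Pearson divergences. The EL ratio statistic is $T_n^0$.

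Statistics involving two divergences also appear in the exponentially tilted empirical likelihood (ETEL) of Schennach (2007), in Camponovo and Otsu (2014), and in Felipe et al. (2015). The theory in those papers is asymptotic. Finite-sample results on shape are available for the adjusted EL (Chen and Huang, 2013) and the extended EL (Tsao and Wu, 2013), where only one divergence is involved. Disconnected confidence sets are familiar under weak identification (see Schlemper and Moreira, 2026), but in the models considered here the parameter is a mean and the EL ratio statistic is convex. Xu and Cui (2026) study convexity and star-shapedness for a different class of regions defined by separable functions on the simplex. To our knowledge, the shape of the sets defined by (1) has not been studied.

In Section 2 we show that regions for a mean are contractible. Section 3 characterizes star-shapedness and convexity, and Section 4 deals with a given critical value. The case $r>p$ is treated in Section 5 and illustrated numerically in Section 6. Section 7 contains some concluding remarks.

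## 2 Confidence regions for a mean

Let $x_1,\dots,x_n\in\mathbb R^k$ affinely span $\mathbb R^k$, and let $H$ be the interior of their convex hull. It is convenient to allow masses $\pi_i>0$ with sum one; an ordinary sample has $\pi_i=1/n$. We write $E[v]=\sum_i\pi_iv_i$ and $\bar x=E[x]$, and operations on vectors are taken coordinatewise. Let $L\subset\mathbb R^n$ be the space of vectors of the form $(\alpha+\tau^Tx_i)_i$.

We also allow more general weights. Fix $\kappa\ge-1$ and put $\psi=f_\kappa$. For $\mu\in H$, let $w(\mu)$ minimize $E[\psi(w)]$ subject to $E[w]=1$ and $E[wx]=\mu$. The value $\kappa=0$ gives EL, and $\kappa=-1$ gives exponential tilting. Since $\psi$ is strictly convex and $\psi'(0+)=-\infty$, the vector $w(\mu)$ is the unique positive solution of
$$E[w]=1,\qquad E[wx]=\mu,\qquad \psi'(w)\in L.\tag{2}$$
Define
$$D(\mu)=E[f(w(\mu))],\qquad C_c=\{\mu\in H:\ 2nD(\mu)\le c\}.$$
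For $\kappa=0$ and $g(x,\mu)=x-\mu$, both statistics in (1) equal $2nD$. The ETEL statistic corresponds to $\kappa=-1$ and $f=f_0$.

By the implicit function theorem, $w(\mu)$ is smooth in $\mu$, in the points and in the masses. Strict inequalities for $D$ and its derivatives at finitely many points therefore persist when the masses are replaced by nearby rational ones. Rational masses describe an ordinary sample with ties.

**Theorem 1.** *For every $\phi\in\Phi$, $\kappa\ge-1$, sample and $c>0$, the region $C_c$ is contractible. In particular, it is an interval when $k=1$.*

**Proof.** The function $\psi'$ maps $(0,\infty)$ increasingly onto an open interval unbounded below. Hence, for each $\tau\in\mathbb R^k$, there is a unique $\alpha$ such that the numbers $w_i=(\psi')^{-1}(\alpha+\tau^Tx_i)$ are defined and $E[w]=1$. By (2), $\tau\mapsto\mu(\tau)=E[wx]$ is a homeomorphism of $\mathbb R^k$ onto $H$, with $\mu(0)=\bar x$.

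Put $y_i=\tau^Tx_i$. Along the ray $s\tau$, $s\ge0$, we have $dw_i/ds=(y_i-\tilde y)/\psi''(w_i)$, where $\tilde y$ is the average of the $y_i$ with weights $\pi_i/\psi''(w_i)$. Thus
$$\frac{d}{ds}D(\mu(s\tau))=\sum_i\frac{\pi_i}{\psi''(w_i)}\,f'(w_i)(y_i-\tilde y)\ge0$$
by Chebyshev's covariance inequality, since $f'(w_i)$ is a nondecreasing function of $y_i$. So $C_c$ is homeomorphic to a star-shaped set. ∎

**Remark 2.** The Rényi statistic of order $a$ in Balakrishnan et al. (2015) is an increasing function of $S_n^{a-1}$, so it has the same family of regions as $c$ varies. Theorem 1 thus confirms that the sets computed there for Newcomb's data are intervals.

## 3 Star-shapedness and convexity

From now on, star-shaped means star-shaped about $\bar x$. This is the property that allows the boundary of a region to be found by searching along rays from the estimate. It is governed by the radial derivative
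$$J(\mu)=\frac{d}{ds}D(\bar x+s(\mu-\bar x))\Big|_{s=1}.$$

We first eliminate the data from the problem. Call a triple $(\pi,w,e)$, with $w$ positive and $e$ real, *admissible* if
$$E[w-1]=E[e]=E[\psi'(w)(w-1-e)]=E[\psi''(w)\,e\,(e-w+1)]=0.\tag{3}$$

**Lemma 3.** *(a) Let $w=w(\mu)$ and $e=\frac{d}{ds}w(\bar x+s(\mu-\bar x))|_{s=1}$. Then $(\pi,w,e)$ is admissible and $J(\mu)=E[f'(w)e]$.*

*(b) Every admissible triple with $E[f'(w)e]<0$ arises in this way from points in $\mathbb R^2$.*

**Proof.** Differentiating (2) gives
$$\psi''(w)e\in L,\qquad E[(e-w+1)v]=0\ \text{ for all }v\in L.\tag{4}$$
Taking $v=1$, $v=\psi'(w)$ and $v=\psi''(w)e$ proves (a). Note that (4) determines $e$, because the difference $d$ of two solutions satisfies $E[\psi''(w)d^2]=0$.

For (b), take $x_i=(\psi'(w_i),\psi''(w_i)e_i)$ and $\mu=E[wx]$. Then (3) implies (2) and (4), and it remains to check that the points span the plane. If they all coincided, we would have $w\equiv1$ and $E[f'(w)e]=0$. If they spanned a line, they would form a univariate sample with a negative radial derivative, contrary to the proof of Theorem 1. ∎

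For $w\ne1$, define the positive functions
$$\rho(w)=\frac{f'(w)}{\psi'(w)},\qquad \eta(w)=\frac{(w-1)\psi''(w)}{\psi'(w)}.$$
For every $\kappa\ge-1$, we have $\eta(w)\to\infty$ as $w\to0$.

**Theorem 4.** *The following statements are equivalent.*

*(i) $C_c$ is star-shaped for every $k$, every sample and every $c>0$.*

*(ii) The same holds for $k=2$.*

*(iii) There are constants $a,b\ge0$ such that*
$$\big|a-b\sqrt{\eta(w)}\big|\le\sqrt{\rho(w)}\le a+b\sqrt{\eta(w)}\qquad\text{for all }w\ne1.\tag{5}$$

**Proof.** Consider the inequality
$$f'(w)e+\alpha\,\psi'(w)(w-1-e)+\beta\,\psi''(w)\,e\,(e-w+1)\ge0.\tag{6}$$
Fix $w\ne1$. The left side is a polynomial of degree at most two in $e$. It is nonnegative on $\mathbb R$ if and only if $\alpha,\beta\ge0$ and
$$(\rho-\alpha-\beta\eta)^2\le4\alpha\beta\eta .$$
With $\alpha=a^2$ and $\beta=b^2$, this is the inequality in (5). At $w=1$, (6) reads $\beta e^2\ge0$.

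If (iii) holds, averaging (6) and using Lemma 3(a) gives $J\ge0$ everywhere. This proves (i), which implies (ii).

Now assume (ii). We use the separation argument familiar from moment problems (Karlin and Studden, 1966). Let $\mathcal K\subset\mathbb R^5$ be the convex cone generated by the vectors
$$\big(f'(w)e,\ \ w-1,\ \ e,\ \ \psi'(w)(w-1-e),\ \ \psi''(w)e(e-w+1)\big),\qquad w>0,\ e\in\mathbb R .$$
Suppose that $\mathcal K$ contained a point $(-t,0,0,0,0)$ with $t>0$. Normalizing its coefficients would give an admissible triple with $E[f'(w)e]<0$. By Lemma 3(b) and rational approximation, some bivariate sample would have $J(\mu)<0$. The region with $c=2nD(\mu)$ would then not be star-shaped.

Hence $\mathcal K$ is disjoint from this half-line and can be separated from it. There is therefore a nonzero vector $(\nu_0,\dots,\nu_4)$, with $\nu_0\ge0$, such that
$$\nu_0f'(w)e+\nu_1(w-1)+\nu_2e+\nu_3\psi'(w)(w-1-e)+\nu_4\psi''(w)e(e-w+1)\ge0$$
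for all $w$ and $e$. The left side vanishes at $(w,e)=(1,0)$, where its gradient is $(\nu_1,\nu_2)$. So $\nu_1=\nu_2=0$.

If $\nu_0=0$, then $(w-1-e)(\nu_3\psi'(w)-\nu_4\psi''(w)e)\ge0$ for all $e$. The second factor must vanish at $e=w-1$, which gives $\nu_3=\nu_4\eta(w)$ for all $w\neq1$. Since $\eta$ is not constant, $\nu_3=\nu_4=0$, a contradiction. Thus $\nu_0>0$, and dividing by $\nu_0$ gives (6) for all $w$ and $e$. This proves (iii). ∎

Condition (5) leaves two possibilities. If $b=0$, then $\rho$ is constant, and the normalization gives $f=\psi$. If $b>0$, then
$$\rho(w)\sim b^2\eta(w)\to\infty,\qquad -f'(w)\sim b^2w^{-\kappa-2}\qquad(w\to0).\tag{7}$$

**Theorem 5.** *For $f=f_\lambda$, the regions are star-shaped for all samples and all $c>0$ if and only if $\lambda=\kappa$ or $\lambda=\kappa+1$.*

**Proof.** Relation (7) forces $\lambda=\kappa+1$, which proves necessity. For $\lambda=\kappa$, take $a=1$ and $b=0$. For $\lambda=\kappa+1$, the identity
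$$(\kappa+2)f'_{\kappa+1}(w)=(\kappa+1)\psi'(w)+(w-1)\psi''(w)$$
shows that $\rho=a^2+b^2\eta$ with $a^2=\frac{\kappa+1}{\kappa+2}$ and $b^2=\frac1{\kappa+2}$. This implies (5). ∎

**Remark 6.** Taking $\kappa=-1$ and $\lambda=0$ shows that ETEL regions for a mean are star-shaped. For the EL weights, (5) reads
$$|a-b\sqrt x|\le\sqrt{\frac{x\phi'(x)-\phi(x)}{x-1}}\le a+b\sqrt x,\qquad x>0,\ x\ne1 .$$
By (7), every solution other than $\phi_0$ satisfies $\phi(x)\sim b^2x^2$ as $x\to\infty$, with $b>0$. The class of solutions is nevertheless infinite-dimensional. Indeed, Pearson's function satisfies both inequalities strictly, so all its sufficiently small $C^2$ perturbations supported in a fixed compact subset of $(0,\infty)\setminus\{1\}$ are solutions too.

To study convexity, take distinct positive rationals $w_1,w_2,w_3$ with $w_1<1<w_2$, and put $z_j=\psi'(w_j)$. Define $\omega_1,\omega_2,\omega_3$ by $\omega_3=1$ and $\sum_j\omega_j=\sum_j\omega_jz_j=0$. Let
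$$\Delta=\sum_j\omega_jf'(w_j)=f'(w_3)-f'(w_2)-\frac{f'(w_2)-f'(w_1)}{z_2-z_1}(z_3-z_2).$$

**Lemma 7.** *If*
$$w_3f''(w_3)+(\kappa+2)\Delta<0,\tag{8}$$
*then there are a bivariate sample and a line along which $D$ has a strict local maximum. Condition (8) can be met whenever $\rho(w)\to\infty$ as $w\to0$. It can also be met when $\kappa=0$ and $f=f_\lambda$ with $\lambda<0$.*

**Proof.** Take the points
$$(0,z_1),\quad(0,z_2),\quad(1,z_3),\quad(-1,z_3)\tag{9}$$
with masses $\pi_1,\pi_2,\pi_3/2,\pi_3/2$. Here $\pi_3$ is a small positive rational, and $\pi_1,\pi_2$ solve $\sum_j\pi_j=\sum_j\pi_jw_j=1$. They are rational and have positive limits as $\pi_3\to0$.

Consider the line $\mu(s)=(\pi_3s,\sum_j\pi_jw_jz_j)$, and denote derivatives at $s=0$ by dots. By (2) and symmetry, at $s=0$ we have
$$w=(w_1,w_2,w_3,w_3),\qquad \dot w=(0,0,1,-1),\qquad \ddot w=(\ddot w_1,\ddot w_2,\ddot w_3,\ddot w_3).$$
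The constraints give $\sum_j\pi_j\ddot w_j=\sum_j\pi_j\ddot w_jz_j=0$, so $\pi_j\ddot w_j=\nu\omega_j$ for some $\nu$. Moreover, $\psi''(w)\ddot w+\psi'''(w)\dot w^2$ lies in $L$ and is symmetric, so it is an affine function of $z_j$. Applying the coefficients $\omega_j$ to it gives
$$\nu\sum_j\omega_j^2\,\psi''(w_j)/\pi_j=-\psi'''(w_3).$$
Hence $\nu/\pi_3\to-\psi'''(w_3)/\psi''(w_3)=(\kappa+2)/w_3$ as $\pi_3\to0$. Now $\dot D=0$ and $\ddot D=\pi_3f''(w_3)+\nu\Delta$, which is negative for small $\pi_3$ by (8).

For the remaining assertions, let $w_1\to0$, so that $z_1\to-\infty$. If $\rho(w_1)\to\infty$, take $w_2=2$ and $w_3=3$; then $\Delta\to-\infty$. If $\kappa=0$ and $\lambda<0$, then $\rho(w_1)\to0$, and we take $w_2=2$ and $w_3=1$. The left side of (8) then tends to $1-2\int_1^2w^{-\lambda-2}\,dw<0$. ∎

**Theorem 8.** *The regions $C_c$ are convex for all bivariate samples and all $c>0$ if and only if $f=\psi$.*

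**Proof.** If $f=\psi$, then $D$ is the minimum of a convex function under linear constraints with right-hand side $\mu$, so it is convex. Conversely, convex regions contain $\bar x$ and are therefore star-shaped, so (5) holds. If $f\ne\psi$, then (7) and Lemma 7 give a strict local maximum along a line, and hence a nonconvex region. ∎

In particular, the Pearson and ETEL regions are always star-shaped but not always convex.

## 4 Regions with a given critical value

In the rest of the paper $\kappa=0$, so that the weights are the EL weights. Theorem 5 does not say whether star-shapedness fails at the critical values used in practice. For $-1\le\lambda<0$, the threshold can be found exactly.

**Theorem 9.** *Let $f=f_\lambda$ with $-1\le\lambda<0$. If $c\le2/|\lambda|$, then $C_c$ is star-shaped for every sample in every dimension. If $c>2/|\lambda|$, there is a bivariate sample for which $C_c$ is not star-shaped.*

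**Proof.** Put $\sigma=-\lambda\in(0,1]$. We have
$$wf'(w)=w-1+\sigma f(w),\qquad f(0+)=1/\sigma .$$
Take equal masses, use the Euclidean inner product, and write
$$A=w-1,\quad B=\frac Aw,\quad \delta=\frac ew,\quad F=\sigma f(w),\quad q=AB,\quad Q=\sum_iq_i .$$
The last two conditions in (3) and the radial derivative become
$$\langle A,\delta\rangle=Q,\qquad \|\delta\|^2=\langle\delta,B\rangle,\qquad nJ=Q+\langle F,\delta\rangle.\tag{10}$$

*Sufficiency.* We show that $J(\mu)>0$ whenever $0<2nD(\mu)\le2/\sigma$, that is, whenever $0<\sum_iF_i\le1$. A ray that has left $C_c$ then cannot re-enter it.

Since $f'$ is strictly concave, $f'(w)<w-1$ for $w\ne1$. Hence $F_i<A_i^2$ when $w_i\ne1$.

We also have $F_i\le q_i$. For $w_i\le1$ this follows from $A_i^2\le q_i$, and for $w_i\ge8/3$ it follows from $q_i\ge25/24>F_i$. On $[1,8/3]$ we have $\sigma f\le f_{-1}$, so it suffices to show that
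$$h(w)=(w-1)^2/w-f_{-1}(w)$$
is nonnegative there. Now $h(1)=h'(1)=0$ and $h''(w)=(2-w^2)/w^3$, so $h\ge0$ on $[1,\sqrt2]$. On $[\sqrt2,8/3]$ the function $h$ is concave, and $h(8/3)>25/24-1>0$. The claim follows.

Let $j$ maximize $F_j$, and put $R=Q-q_j$. Since $1/w_i=q_i+2-w_i$, we have $B_i^2=q_i/w_i\le q_i^2+2q_i$. Also $\|F\|^2\le F_j\sum_iF_i\le F_j$. Therefore
$$\|F\|^2\|B\|^2\le F_j\,(B_j^2+R^2+2R)<q_j^2+R^2+2q_jR=Q^2,$$
where we used $F_j<A_j^2$, $F_j\le1$ and $F_j\le q_j$ for the three terms. By (10), $\|\delta\|\le\|B\|$, and so $nJ\ge Q-\|F\|\|B\|>0$.

*Necessity.* Let $c>2/\sigma$ and $n=3m+1$. Take $w_1=\varepsilon$, and take $m$ weights equal to each of $\bar w-s$, $\bar w$ and $\bar w+s$, where $\bar w=1+(1-\varepsilon)/(3m)$. Put $W(\varepsilon,s)=2\sum_if(w_i)$.

As $m\to\infty$, we have $W(0,0)\to2/\sigma$ and $W(0,\frac12)\to\infty$. Fix $m$ and $s_0\in(0,\frac12)$ with $W(0,s_0)<c<W(0,\frac12)$. For each small $\varepsilon>0$, choose $s\in[s_0,\frac12]$ with $W(\varepsilon,s)=c$.

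Let $\gamma\in\mathbb R^n$ be supported on the index $1$ and one index from each of the three groups, with
$$\gamma_1=1,\qquad \langle\gamma,1\rangle=\langle\gamma,w\rangle=0,\qquad \langle\gamma,F\rangle=-1 .$$
By strict convexity of $f$, these equations determine $\gamma$. Since $s\ge s_0$, the solution stays bounded as $\varepsilon\to0$.

Put $\delta=B-\gamma\langle\gamma,B\rangle/\|\gamma\|^2$ and $e=w\delta$. Then $\sum_ie_i=0$ and the first two equations in (10) hold, so the triple is admissible. Moreover,
$$\sum_if'(w_i)e_i=\sum_iA_if'(w_i)+\frac{\langle\gamma,B\rangle}{\|\gamma\|^2}=o(1/\varepsilon)-\frac1{\varepsilon\|\gamma\|^2},$$
which is negative for small $\varepsilon$. Lemma 3(b) gives a bivariate sample and a point $\mu$ with $2nD(\mu)=c$ and $J(\mu)<0$. ∎

The Cressie–Read statistic also fails condition (5), but it behaves very differently at ordinary levels.

**Theorem 10.** *If $f=f_{2/3}$ and $c\le67$, then $C_c$ is star-shaped for every sample in every dimension.*

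**Proof.** With $x=1/w$, we have $\rho=\frac35\rho_1$, where $\rho_1=(x^{5/3}-1)/(x-1)$ satisfies
$$\max(1,x^{2/3})\le\rho_1\le1+x^{2/3}.$$
The arithmetic–geometric mean inequality gives $\frac49\sqrt x+\frac49\sqrt x+\frac{16}{81}x\ge x^{2/3}$, so $\sqrt{\rho_1}\le1+\frac49\sqrt x$. If $x\le(5/2)^6$, then
$$\tfrac49\sqrt x-x^{1/3}=x^{1/3}\big(\tfrac49x^{1/6}-1\big)\le\tfrac{25}{36}<1,$$
so $|1-\frac49\sqrt x|\le\sqrt{\rho_1}$. Thus (6) holds, with fixed $\alpha$ and $\beta$, for all $w\ge(2/5)^6$.

A smaller weight contributes at least $\frac95\big((5/2)^4-\frac53\big)>67.3$ to $2nD$. Hence $J\ge0$ wherever $2nD\le67.3$, and no ray can re-enter $C_c$. ∎

## 5 More estimating functions than parameters

We now consider a scalar mean with auxiliary information. Here $x=(y,z)\in\mathbb R\times\mathbb R^{r-1}$ and
$$g(x,\theta)=(y-\theta,\ z^T)^T.\tag{11}$$
The weights $w(\theta)$ are those of Section 2 at $\mu=(\theta,0)$. Therefore $T_n^\phi(\theta)=2n[D(\theta,0)-D(\hat\theta,0)]$, and the EL ratio statistic is convex in $\theta$. Repeating the whole sample $N$ times multiplies both statistics in (1) by $N$.

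### 5.1 One auxiliary variable

**Theorem 11.** *Consider (11) with $r=2$.*

*(a) The sets $\{T_n^\phi\le c\}$ are intervals for all samples and all $c>0$ if and only if $\phi=\phi_0$.*

*(b) For every $\lambda\ne0$ and $c>0$, there is a sample for which $\{T_n^\lambda\le c\}$ is disconnected.*

*(c) For every $\phi\in\Phi$, including $\phi_0$, and every $c>0$, there is a sample for which $\{S_n^\phi\le c\}$ is disconnected.*

**Proof.** Suppose first that (8) holds, and take the sample (9). The vector $w=(w_1,w_2,w_3,w_3)$ satisfies $E[wz]=0$ and $1/w=1-z$. It therefore equals $\hat w$, whatever the values of $y$. For (9) we have $\hat\theta=0$, and by Lemma 7, $T_n^\phi(\pm s_0)<0$ for some $s_0>0$.

Replace the values of $y$ by $y^\varepsilon=w_3^2\,e^\varepsilon/w^2$, where
$$e^\varepsilon=(0,0,1,-1)+\varepsilon\,(\omega_1/\pi_1,\ \omega_2/\pi_2,\ 1/\pi_3,\ 1/\pi_3).$$
For small $\varepsilon>0$, we still have $T_n^\phi(\pm s_0)<0$ and $|\hat\theta|<s_0$. Since $E[e^\varepsilon]=E[e^\varepsilon z]=0$ and $\psi''(w)e^\varepsilon\in L$, differentiating (2) shows that $dw/d\theta=e^\varepsilon/E[e^\varepsilon y^\varepsilon]$ at $\hat\theta$.

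The derivative of $T_n^\phi$ at $\hat\theta$ is thus a positive multiple of $\varepsilon\Delta\ne0$. So $T_n^\phi$ is positive somewhere in $(-s_0,s_0)$. Repeating the sample makes this value exceed any given $c$, and the confidence set is then disconnected. By Lemma 7 this proves (b), because $\rho(0+)=\infty$ when $\lambda>0$.

For (a), let $\phi\ne\phi_0$. If (5) holds, then (7) holds and the preceding argument applies. Otherwise some bivariate region is not star-shaped. An affine change of coordinates, which leaves the weights unchanged, places the offending ray on the axis $z=0$. Then $\bar z=0$, $\hat w\equiv1$ and $T_n^\phi(\theta)=2nD(\theta,0)$, so the confidence set is disconnected. The converse is the convexity of $T_n^0$.

For (c), let $M>1$ and take the following sample of size $30$:
$$(0,0)\ \text{19 times},\quad (0,-1)\ \text{once},\quad (18M,M-1)\ \text{9 times},\quad (-2M,M-1)\ \text{once}.\tag{12}$$
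Tied observations receive equal weights. Under the constraint on $z$, the total probabilities of the four groups can be written as
$$1-P,\qquad P(M-1)/M,\qquad Pq/M,\qquad P(1-q)/M,$$
with $0<P,q<1$, and then $\theta=P(20q-2)$. Up to a constant, the log-likelihood is
$$19\log(1-P)+11\log P+9\log q+\log(1-q).$$
It is maximized at $(P,q)=(\frac{11}{30},\frac9{10})$, so $\hat\theta=88/15$.

For fixed $\theta$, the log-likelihood is, up to a constant,
$$19\log(1-P)+\log P+9\log(\theta+2P)+\log(18P-\theta).$$
This is strictly concave in $P$, and it is stationary when
$$\frac{19P}{1-P}=1+\frac{9}{10\,q(1-q)}.$$
The solution is $(P,q)=(\frac{11}{30},\frac1{10})$ at $\theta=0$, and $(P,q)=(\frac{23}{118},\frac12)$ at $\theta=92/59$. Consequently,
$$S_n^\phi(0)=\frac{22}M\Big[\frac9{10}f\Big(\frac19\Big)+\frac1{10}f(9)\Big],\qquad S_n^\phi\Big(\frac{92}{59}\Big)\ge38f\Big(\frac{75}{59}\Big)>0.\tag{13}$$
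Repeat the sample until the second value exceeds $c$ for every $M$. Then take $M$ so large that the first value is below $c$. Since $0<92/59<\hat\theta$, the confidence set is disconnected. ∎

**Remark 12.** Disconnection does not require any lack of fit of the auxiliary restriction. If $\bar z=0$, both statistics in (1) are the restriction of $2nD$ to a line through $\bar x$. By Theorem 9 and the change of coordinates used above, for $-1\le\lambda<0$ the confidence set is an interval for all such samples if and only if $c\le2/|\lambda|$. For the modified likelihood ratio statistic, this guarantee ends at $c=2$, a nominal level of about $84.3\%$.

### 5.2 The number of components

As $\theta$ varies, the EL weights for (11) trace the central path of a linear program. Allamigeon et al. (2018) constructed central paths with exponentially many turns. The inequalities in Step 1 below, and the idea of analysing them through their exponents, are adapted from that paper. The remaining steps convert the turns into oscillations of the test statistics around their value at $\hat\theta$.

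**Theorem 13.** *Let $c>0$, and let $V_n$ be either $S_n^\phi$ with $\phi\in\Phi$, or $T_n^\lambda$ with $\lambda\ne0$. For every sufficiently large $m$, there is a sample of size $n=9m$ for (11), with $r=7m-2$, such that $\{\theta:V_n(\theta)\le c\}$ has at least $2^{m-1}$ connected components.*

**Proof.** *Step 1: a function with an oscillating logarithmic derivative.* Put $t=2^{40m}$ and $h_j=2^{m-j}$. In the variables $\xi=(u_0,v_0,\dots,u_m,v_m)$, consider the $5m$ linear forms consisting of $m$ copies of $v_m$ and, for $j=1,\dots,m$,
$$u_j,\qquad u_{j-1}-u_j,\qquad v_{j-1}-u_j,\qquad t^{-h_j}(u_{j-1}+v_{j-1})-v_j.\tag{14}$$
For given $u_0,v_0>0$, these forms are all positive on a nonempty bounded set of the other variables, and on this set all $u_j$ and $v_j$ are positive. Let $\Psi(u_0,v_0)$ be the maximum of the sum of their logarithms.

The function $\Psi$ is concave, and it is smooth by the implicit function theorem. It satisfies $\Psi(su,sv)=\Psi(u,v)+5m\log s$. With $K(z)=z\,\partial_2\Psi(1,z)$, it follows that
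$$v\,\partial_2\Psi(u,v)=K(v/u),\qquad u\,\partial_1\Psi(u,v)=5m-K(v/u).\tag{15}$$

Take $u_0=1$ and $v_0=t^x$. Define $\alpha_0=0$, $\beta_0=x$, and
$$\alpha_j=\min(\alpha_{j-1},\beta_{j-1}),\qquad \beta_j=\max(\alpha_{j-1},\beta_{j-1})-h_j .$$
By induction, every feasible point has $u_j\le2^jt^{\alpha_j}$ and $v_j\le2^jt^{\beta_j}$, and the four forms in (14) are at most $2^j$ times
$$t^{\alpha_j},\qquad t^{\alpha_{j-1}},\qquad t^{\beta_{j-1}},\qquad t^{\beta_j},$$
respectively. At the point $u_j=2^{-j}t^{\alpha_j}$, $v_j=2^{-j}t^{\beta_j}$, they are at least $2^{-j}$ times these powers. Since $\alpha_j+\beta_j-x$ does not depend on $x$, there is a constant $C$ such that
$$\Big|\frac{\Psi(1,t^x)}{\log t}-\big(2mx+m\beta_m(x)+C\big)\Big|\le\frac{5m^2\log2}{\log t}=\frac m8.\tag{16}$$

Now $\beta_j-\alpha_j=|\beta_{j-1}-\alpha_{j-1}|-h_j$. Hence $[-2^m,2^m]$ splits into $2^m$ intervals of length $2$ on which $\beta_m-\alpha_m$ has slopes $-1$ and $1$ alternately. On these intervals, $2mx+m\beta_m$ has slopes $2m$ and $3m$ alternately.

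Apply the mean value theorem to $\Psi(1,t^x)/\log t$ on the middle half of each interval. By (16), we obtain points $x_1<\dots<x_{2^m}$, at mutual distance at least $1$, such that $K_l=K(t^{x_l})$ is alternately within $m/4$ of $2m$ and of $3m$.

*Step 2: an oscillating coordinate.* For $\theta>0$, let $U(\theta)$ be the maximizer over $0<u<1$ of the strictly concave function
$$\Psi(u,\theta)+2m\log u+m\log(1-u).$$
It is continuous in $\theta$. By (15), it is characterized by
$$U=\frac{7m-K(\theta/U)}{8m-K(\theta/U)}.\tag{17}$$
Put $U_l=(7m-K_l)/(8m-K_l)\in(\frac12,1)$ and $\theta_l=t^{x_l}U_l$. Then the $\theta_l$ are increasing, and $U(\theta_l)=U_l$ is alternately at least $19/23$ and at most $17/21$. Since $17/21<9/11<19/23$, there are points $\theta_l'\in(\theta_l,\theta_{l+1})$ with $U(\theta_l')=9/11$. Put $N=2^m-1$ and $\theta^*=\theta_N'$.

Add four groups of $m$ forms each. The groups $I_1$ and $I_3$ consist of copies of $u_0$, the group $I_2$ of copies of $1-u_0$, and the group $I_4$ of copies of $\frac75\theta^*-v_0$. We now have $n=9m$ affine forms $\ell_i(\xi)$, which are all positive on a bounded open polytope.

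For $0<\theta\le\theta^*$, let $\xi(\theta)$ maximize $\sum_i\log\ell_i$ subject to $v_0=\theta$. Its coordinate $u_0$ equals $U(\theta)$. At $\theta^*$, equation (17) gives $K=5m/2$. By (15), the derivative with respect to $v_0$ is then
$$\frac{5m}{2\theta^*}-\frac{m}{\frac75\theta^*-\theta^*}=0 .$$
By concavity, $\xi(\theta^*)$ is the unrestricted maximizer.

*Step 3: the sample.* The $8m$ forms outside $I_3$ define the same polytope. Let $\xi^\circ$ maximize the sum of their logarithms. Put $b_i=1/(8m\,\ell_i(\xi^\circ))$ for $i\notin I_3$, and $b_i=0$ for $i\in I_3$. Stationarity at $\xi^\circ$ gives $\sum_ib_i\ell_i\equiv1$. For small $\varepsilon>0$, the numbers
$$\gamma_i=\varepsilon b_i+\frac{1-\varepsilon-\varepsilon^2}{m}\,\mathbf 1\{i\in I_1\cup I_2\}+\frac{\varepsilon^2}{m}\,\mathbf 1\{i\in I_2\cup I_3\}$$
are positive and satisfy $\sum_i\gamma_i\ell_i\equiv1$.

The map $\xi\mapsto(p_i)_i=(\gamma_i\ell_i(\xi))_i$ is injective. Its image is an affine subspace of dimension $2m+2$ of the hyperplane $\sum_ip_i=1$. Within this hyperplane, the image is cut out by $7m-3$ independent homogeneous equations, which we write as $\sum_ip_iz_i=0$ with $z_i\in\mathbb R^{7m-3}$. On the image, $v_0$ is a nonconstant affine function of $(p_i)_i$, so $v_0=\sum_ip_iy_i$ for suitable numbers $y_i$. The points $(y_i,z_i)$ then affinely span $\mathbb R^{7m-2}$.

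For this sample,
$$w_i(\theta)=n\gamma_i\,\ell_i(\xi(\theta)),\qquad \hat\theta=\theta^*,$$
and $\xi(\theta)$ does not depend on $\varepsilon$.

*Step 4: the statistics.* Fix $m$, and let $\varepsilon\to0$ at the finitely many points
$$\theta_1<\theta_1'<\dots<\theta_N<\theta_N'=\hat\theta .$$
We have $n\gamma_i\to9$ on $I_1\cup I_2$, and $n\gamma_i\to0$ elsewhere. The ratios $w_i(\theta)/\hat w_i$ do not depend on $\varepsilon$. Writing $U=U(\theta)$, we obtain
$$S_n^\phi(\theta)\to18m\Big[\frac9{11}f\Big(\frac{11U}9\Big)+\frac2{11}f\Big(\frac{11(1-U)}2\Big)\Big].$$
This limit is zero at each $\theta_l'$. At each $\theta_l$, it is at least $m$ times a positive constant depending only on $\phi$. For large $m$ and small $\varepsilon$, the confidence set therefore has at least $N$ components.

If $\lambda<0$, then $f_\lambda(0+)$ is finite, and
$$T_n^\lambda(\theta)\to2m\,[G(U)-G(9/11)],\qquad G(u)=f_\lambda(9u)+f_\lambda(9-9u).$$
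The function $G$ is strictly increasing on $[\frac12,1)$.

If $\lambda>0$, the weights in $I_3$ equal $9\varepsilon^2U$, while all the others are at least a constant times $\varepsilon$. Hence
$$\varepsilon^{2\lambda}\,T_n^\lambda(\theta)\to\frac{2m\,9^{-\lambda}}{\lambda(\lambda+1)}\big[U^{-\lambda}-(9/11)^{-\lambda}\big].$$

In both cases, for large $m$ and small $\varepsilon$, the values $T_n^\lambda(\theta_1),\dots,T_n^\lambda(\theta_N)$ alternate between being negative and exceeding $c$. Together with $T_n^\lambda(\hat\theta)=0$, this gives at least $2^{m-1}$ components. ∎

**Remark 14.** For rational $\lambda\notin\{0,-1\}$, exponential growth in $n$ is the true order of the worst case, for both $S_n^\lambda$ and $T_n^\lambda$. To see this, let $d$ be the denominator of $\lambda$ and write $w_i=s_i^{2d}$. The confidence set is the projection of the real algebraic set
$$s_is_i'=1,\qquad w_i\big(1+\tau^Tg(x_i,\theta)\big)=1,\qquad \sum_iw_i\,g(x_i,\theta)=0,\qquad V_n+\zeta^2=c,$$
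in which $V_n$ is a polynomial in the $s_i$ and $s_i'$. There are $2n+r+2\le3n+1$ variables, and the degrees are bounded by a number $\varrho$ depending only on $\lambda$. By Milnor (1964), an algebraic subset of $\mathbb R^\nu$ defined by equations of degree at most $\varrho$ has at most $\varrho(2\varrho-1)^{\nu-1}$ components. So the confidence set has at most $\varrho(2\varrho-1)^{3n}$ components.

## 6 A numerical example

Take the sample (12) with $M=50$, so that $n=30$, $r=2$ and $\hat\theta=88/15$. The value $S_n^\lambda(0)$ is given by (13). With $v=345/649$, we also have
$$S_n^\lambda(92/59)=38f_\lambda(75/59)+21.56\,f_\lambda(v)+0.396\,f_\lambda(5v/9)+0.044\,f_\lambda(5v).$$
Table 1 gives these values for the five indices used in the simulations of Balakrishnan et al. (2015) for a simple null hypothesis.

| $\lambda$ | $-1$ | $-1/2$ | $0$ | $2/3$ | $1$ |
|---|---|---|---|---|---|
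| $\theta=0$ | 0.77 | 0.70 | 0.77 | 1.16 | 1.56 |
| $\theta=92/59\approx1.56$ | 4.32 | 4.60 | 4.95 | 5.54 | 5.90 |
| $\theta=\hat\theta\approx5.87$ | 0 | 0 | 0 | 0 | 0 |

*Table 1. Values of $S_n^\lambda(\theta)$ for the sample (12) with $M=50$.*

The $90\%$ and $95\%$ critical values of $\chi_1^2$ are $2.71$ and $3.84$. All five statistics therefore give disconnected sets at both levels. They all accept $\theta=0$, where the EL ratio statistic equals $16\log9\approx35.2$. The reason is that the fits at $0$ and at $\hat\theta$ differ only on ten remote observations, which $S_n^\phi$ discounts by their small weights $\hat w_i$.

## 7 Concluding remarks

All empirical phi-divergence test statistics share the same limiting null distribution, but their confidence sets have different geometry. For a mean, every divergence gives a contractible region, exactly those satisfying (5) always give a star-shaped one, and only the divergence used to fit the weights always gives a convex one. With auxiliary information, the EL ratio statistic is the only member of either family in (1) that always gives an interval. For the other members, a search that moves outwards from $\hat\theta$ and stops at the first crossing of the critical value may miss part of the confidence set.

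These are finite-sample, worst-case statements, and they do not conflict with the chi-square limit theorems. The counterexamples rest on finitely many strict inequalities, so they persist under small perturbations and have positive probability under any everywhere positive density. We have not estimated that probability, and the samples in Theorems 11(c) and 13 fit the auxiliary restriction poorly. The constant $67$ in Theorem 10 is not claimed to be optimal, and the exact threshold for $0<\lambda<1$ remains open.
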